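# Approximation Thresholds for Replication under Pin and Size Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Logic replication is used to make a network partitioned into $k$ chips satisfy pin and size limits. Min-cut replication minimizes the input pins of each chip, but controls neither output pins nor size. We determine, up to constant factors and assuming the Unique Games Conjecture (UGC), how well the actual limits can be met in polynomial time. Suppose that every cut net is driven by its original gate, and that the pin and size limits of a feasible instance may be exceeded by factors $\alpha\ge1$ and $\beta\ge2$. A flow algorithm succeeds when $\alpha\min(\alpha,\beta)\ge32k$, and under the UGC the problem is $\mathcal{NP}$-hard when $\alpha\min(\alpha,\beta)\le k/340$. Without size limits the threshold is therefore $\Theta(\sqrt k)$. If clones may also drive cut nets, we obtain $\alpha=6$ and $\beta=4$ for every $k$. For the total number of pins, the ratio 2 of min-cut replication is optimal under the UGC. Finally, if no partition is given, it is $\mathcal{NP}$-hard to come within any constant factors of both chip count and chip size. This holds without the UGC, for $n$-vertex networks of bounded degree that need no pins, even if $n^{1-\epsilon}$ pins per chip are allowed. All hardness results concern networks that may contain cycles.**

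## I. Introduction

Mapping a design into several field-programmable gate arrays (FPGA's) means satisfying two constraints on every chip, one on gates and one on pins. The pins often run out first. The spare gates can then be used to copy logic from one chip into another, so that signals are recomputed instead of transmitted.

Hwang and El Gamal [1] gave this technique its theory. For a network partitioned into $k$ components, they showed that the number of signals entering each component can be minimized independently by a maximum flow. Their aim was to repair partitions that violate the pin constraint, and so to use fewer FPGA's. A chip also needs a pin for every signal that it sends, however, and these pins couple the components. Two chips that request the same net cost the sender one pin, while two that request different nets cost it two. In [1] the input pins stand in for the true pin count, size limits are handled by heuristics, and the choice of the initial partition is left open.

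Later work refined the flow method. Yang and Wong [2] gave an exact flow model for multiterminal nets and found replication sets of minimum size. Liu *et al.* [3] removed the need for an initial partition when two given vertices are to be separated without size limits, and Mak and Wong [4] minimized the replication in that setting. Size-constrained problems have been attacked by heuristics and integer programming [5], [6]. Papp *et al.* [7] recently showed, in an undirected model with a strict balance constraint, that the optimal cut with replication is $\mathcal{NP}$-hard to approximate within any finite factor. Their theorem does not cover solutions that exceed the size limit. We know of no earlier tight bounds for the pin and size constraints together.

This paper has three main results.

1) *Repairing a given partition.* Suppose that a clone serves only its own chip. If the pin and size limits may be exceeded by factors $\alpha$ and $\beta\ge2$, then, under the UGC, the problem passes from hard to easy when $\alpha\min(\alpha,\beta)$ is of order $k$ (Theorem 3.1). With constant slack in size, the pins can be guaranteed only within a factor $\Theta(k)$. With unlimited slack, the factor is $\Theta(\sqrt k)$.

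2) *Avoiding this barrier.* If clones may drive cut nets, both limits can be met within constant factors for every $k$ (Theorem 4.2). Without size limits, two flow values per component determine the best attainable pin limit within a factor 3. This gives an approximate answer to the request in [1] for a characterization of good initial partitions.

3) *Finding the partition.* For bounded-degree networks without replication, one can exceed the size limit by a factor $2+\epsilon$ and the pin limit by a factor $O(\sqrt{\log n\log k})$ [8]. With replication, no constant factor in size is attainable unless $\mathcal P=\mathcal{NP}$, even with $n^{1-\epsilon}$ pins and any constant multiple of the chips (Theorem 7.1).

Section II gives definitions and the known results that we use. Section III states the problem and the threshold theorem. Section IV presents the algorithms, and Section V the matching lower bound. Section VI shows that the ratio 2 is optimal for the total pin count under the UGC. Section VII treats the choice of partition, and Section VIII lists open problems.

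## II. Preliminaries

### A. Replication

*Definition 2.1:* A **network** is a directed graph $G=(V,E)$ with a set $X\subseteq V$ of **fixed** vertices, which cannot be replicated. Each vertex $u$ is the source of one net, also called $u$, whose sinks are the successors of $u$. As in [1], cycles are allowed and degrees are unrestricted. All vertices and nets have unit weight.

*Definition 2.2:* The **inputs** of a set $U\subseteq V$ are

$$I(U)=\{u\notin U\mid u\text{ has a successor in }U\}.$$

We write $f(U)=|I(U)|$.

Both $I(U\cup W)$ and $I(U\cap W)$ are contained in $I(U)\cup I(W)$. Also, $f(U)+|U|=|U\cup I(U)|$ is a coverage function, so $f$ is submodular:

$$f(U\cup W)+f(U\cap W)\le f(U)+f(W).\tag{1}$$

For $\lambda\ge0$, one maximum flow minimizes $f(U)+\lambda|U|$ over all $U$ lying between two given sets. The flow model is that of [1], [2]. The use of $\lambda$ to trade cut size against set size follows [9].

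*Definition 2.3:* A **mapping** into $k$ chips consists of sets $U_1,\dots,U_k$ that cover $V$, with each fixed vertex in exactly one set. The **cut nets** are the members of $\bigcup_jI(U_j)$. The mapping also assigns to each cut net $u$ one **driver**, which is a chip $j$ with $u\in U_j$. The **size** of chip $j$ is $|U_j|$. Its number of **pins** is $f(U_j)$ plus the number of nets that it drives.

The total number of pins is thus the number of cut nets plus $\sum_jf(U_j)$, as in [1, Section V]. Pins for signals external to the network are not counted.

*Definition 2.4:* A **replication** of a partition $\{V_1,\dots,V_k\}$ of $V$ is a mapping with $V_j\subseteq U_j$ for all $j$. It is **home-driven** if every cut net in $V_i$ is driven by chip $i$.

### B. Known Results

A **multicut** for pairs $(s_1,t_1),\dots,(s_r,t_r)$ in a directed multigraph is a set of arcs that meets every $s_i$-$t_i$ path for every $i$. We use the UGC [10] only through the following result of Lee [11] and of Chekuri and Madan [12]. They prove the factor $r-\epsilon$. Arc weights are removed by scaling and taking parallel arcs.

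*Theorem 2.1:* Assume the UGC. For every fixed $r\ge3$, it is $\mathcal{NP}$-hard to approximate the minimum multicut for $r$ pairs within a factor $r-1$.

The next two results are unconditional.

*Theorem 2.2 [13]:* For every fixed $d\ge3$, it is $\mathcal{NP}$-hard to approximate the minimum vertex cover of a $d$-uniform hypergraph within a factor $d-2$.

*Theorem 2.3 (see [14]):* There is a constant $\eta\in(0,1]$ such that, for every $s$, one can construct in polynomial time a bounded-degree graph on $s$ vertices in which every vertex set $S$ has at least $\eta\min(|S|,s-|S|)$ neighbors outside $S$.

## III. The Pin-Constrained Replication Problem

**Pin-Constrained Replication Problem (PCRP):**

Given a network, a partition $\{V_1,\dots,V_k\}$, and positive integers $P$ and $L$, find a replication in which every chip has at most $P$ pins and size at most $L$.

In the **home-driven PCRP**, only home-driven replications are admitted. An **$(\alpha,\beta)$-algorithm** runs in polynomial time and, on every feasible instance, returns an admissible replication with at most $\alpha P$ pins and size at most $\beta L$ per chip. The value $\beta=\infty$ means that sizes are ignored.

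*Theorem 3.1:* Fix $k$, $\alpha\ge1$ and $2\le\beta\le\infty$, and let $\gamma=\min(\alpha,\beta)$.

1. If $k\le\alpha\gamma/32$, then the home-driven PCRP on $k$ chips has an $(\alpha,\beta)$-algorithm.
2. If $k\ge340\alpha\gamma$, then it has none, assuming the UGC and $\mathcal P\ne\mathcal{NP}$.

We begin with two lemmas. The first attaches two cuts to each component: one for the signals that it must receive, and one for those that it must send.

*Lemma 3.1:* Given a feasible instance of the PCRP, $2k$ maximum flow computations yield sets $U_i$ and $W_i$, $1\le i\le k$, with the following properties.

(a) $U_i$ contains $V_i$ and avoids $X-V_i$. The set $W_i$ contains $V-V_i$ and avoids $X\cap V_i$.

(b) $U_j\subseteq W_i$ whenever $j\ne i$.

(c) $f(U_i)+f(W_i)\le2P$ and $|U_i|\le2L$.

If sizes are ignored, (c) can be replaced by $f(U_i)+f(W_i)\le P$.

*Proof:* Subject to (a), let $W_i$ minimize $f(W)$, and let $U_i$ minimize $f(U)/P+|U|/L$.

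Take a feasible replication $U_1^*,\dots,U_k^*$, and put $W_i^*=\bigcup_{j\ne i}U_j^*$. The sets $U_i^*$ and $W_i^*$ satisfy (a). Each member of $I(W_i^*)$ is a cut net that lies on chip $i$ alone, so chip $i$ drives it. Hence $f(U_i^*)+f(W_i^*)\le P$, and therefore

$$\frac{f(U_i)+f(W_i)}{P}+\frac{|U_i|}{L}\le2.$$

This gives (c). If sizes are ignored, let $U_i$ minimize $f$ instead.

For $j\ne i$, the set $U_j\cup W_i$ is a candidate for $W_i$, so $f(U_j\cup W_i)\ge f(W_i)$. By (1), $f(U_j\cap W_i)\le f(U_j)$. Replacing $U_j$ by $U_j\cap W_i$ thus preserves (a) and (c). Doing this for all pairs in turn gives (b). □

*Definition 3.1:* For these sets, let $p=\max_i\big(f(U_i)+f(W_i)\big)$ and $s=\max_i|U_i|$. The **core**, **boundary** and **demand** of component $i$ are, respectively,

$$K_i=U_i\cap W_i,\qquad C_i=I(U_i)\cup I(W_i),\qquad Q_i=\Big(V_i\cap\bigcup_jI(U_j)\Big)-I(W_i).$$

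The next lemma shows that any chip can compute the entire demand of another component at a cost of at most $p$ input pins.

*Lemma 3.2:* The core $K_i$ contains no fixed vertex, $I(K_i)\subseteq C_i$, and $Q_i\subseteq K_i$. Moreover, $|C_i|\le p$ and $\sum_i|Q_i|\le kp$.

*Proof:* Let $u\in Q_i$, so that $u\in V_i\cap I(U_j)$ for some $j$. Since $V_i\subseteq U_i$, we have $j\ne i$. By (b), $u$ has a successor in $W_i$. As $u\notin I(W_i)$, it follows that $u\in W_i$, and so $u\in K_i$. The sets $Q_i$ are disjoint subsets of $\bigcup_jI(U_j)$, which bounds their total size. The remaining statements follow directly from (a) and the definitions. □

## IV. The Replication Algorithms

### A. Home-Driven Replication

The first algorithm copies the cores of the most heavily requested components into every chip.

*Theorem 4.1:* For every integer $1\le t\le k$, one can find in polynomial time a home-driven replication with at most $(t+k/t)p$ pins and size at most $ts$ per chip.

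*Proof:* Let $H$ consist of the $t-1$ indices with the largest demands. By Lemma 3.2, $|Q_j|\le kp/t$ for $j\notin H$. Put

$$U_j'=U_j\cup\bigcup_{i\in H}K_i,\qquad C=\bigcup_{i\in H}C_i.$$

The sets $U_j'$ form a replication, and each has size at most $ts$.

We have $I(U_j')\subseteq I(U_j)\cup C$. A cut net in $V_j$ therefore lies in $C\cup I(W_j)\cup Q_j$. If $j\in H$, then $Q_j\subseteq K_j$ is present on every chip and contains no cut net.

The pins of chip $j$ carry distinct nets. These nets lie in $C_j\cup C$ if $j\in H$, and in $C_j\cup C\cup Q_j$ otherwise. Their number is at most $p+(t-1)p+kp/t$. □

*Proof of Theorem 3.1, part 1:* Lemma 3.1 and Theorem 4.1 give a $(2t+2k/t,\,2t)$-algorithm. Take $t=\min(k,\max(1,\lfloor\gamma/4\rfloor))$.

Since $\alpha^2\ge\alpha\gamma\ge32$, we have $\alpha\ge4$, and so $2t\le\max(2,\gamma/2)\le\min(\beta,\alpha/2)$. If $t=k$, then $2k/t=2\le\alpha/2$. Otherwise $t\ge\gamma/8$, and $2k/t\le16k/\gamma\le\alpha/2$. □

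When sizes are ignored, the choice $t=\lceil\sqrt k\rceil$ gives the ratio $2\sqrt k+1$.

### B. Letting Clones Drive Cut Nets

If a chip holding a copy of $K_i$ may drive nets on behalf of chip $i$, then one extra core per chip is enough. We distribute the demands as in Walker's alias method [15].

*Theorem 4.2:* One can find in polynomial time a replication with at most $3p$ pins and size at most $2s$ per chip. Hence the PCRP has a $(6,4)$-algorithm and a $(3,\infty)$-algorithm, with $k$ part of the input.

*Proof:* We first assign the nets of $\bigcup_iQ_i$ to chips so that chip $j$ receives at most $p$ nets, all from $Q_j\cup Q_{\phi(j)}$ for a single index $\phi(j)$.

Initially all chips are active. We maintain two conditions: every unassigned net belongs to the demand of an active chip, and at most $ap$ nets are unassigned when $a$ chips are active. Lemma 3.2 gives these conditions at the start.

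If $a>1$, choose distinct active chips $j$ and $i$ with the smallest and the largest remaining demand. Chip $j$ has at most $p$ remaining nets. Give it all of them, and then give it nets of $Q_i$ until it has $p$ nets or $Q_i$ is exhausted. Set $\phi(j)=i$ and deactivate $j$.

If $j$ received $p$ nets, the conditions are preserved. Otherwise every remaining demand was smaller than $p$, and they are again preserved. The last chip takes its own remaining nets, with $\phi(j)=j$.

Now put $U_j'=U_j\cup K_{\phi(j)}$. Every cut net lies in some $C_j$, and hence in some $I(W_i)$ or $Q_i$. Let chip $i$ drive the cut nets in $I(W_i)\subseteq V_i$. Let each cut net in $Q_i$ be driven by the chip to which it was assigned, which contains it by Lemma 3.2. Chip $j$ then has size at most $2s$, and its number of pins is at most

$$f(U_j)+|C_{\phi(j)}|+f(W_j)+p\le3p.\qquad\square$$

*Corollary 4.1:* Let $a_i$ and $b_i$ be the minima of $f(U_i)$ and $f(W_i)$ subject to Lemma 3.1(a), and let $p^*=\max_i(a_i+b_i)$. If sizes are ignored, the smallest pin limit that a replication of the partition can meet lies between $p^*$ and $3p^*$.

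*Proof:* The lower bound was shown in the proof of Lemma 3.1. The sets constructed there have $p=p^*$, so Theorem 4.2 gives the upper bound. □

## V. The Lower Bound

Let $D$ be a multicut instance with $r$ pairs, and let $c$ be the size of a minimum multicut. We may assume that $c\ge1$ is known, since a reduction can try every value and keep the smallest multicut found. Let $c_i\le c$ be the size of a minimum $s_i$-$t_i$ cut.

We would like $r$ chips each to cut one pair in a copy of $D$, so that the owner of the copy pays for the union of their cuts. The obstacle is that the chip responsible for pair $i$ must have cheap access to every source except $s_i$. We arrange this by sharing sources among many copies. A chip will reuse the other $r-1$ sources many times, whereas access to $s_i$ would help it in one copy only.

*Definition 5.1:* Let $q,w,\Lambda$ be positive integers. Put $m=(q+1)r-1$ and $B=\binom mr$. The network has $m$ **client** components, indexed by $j\in[m]=\{1,\dots,m\}$, and $q$ **server** components. Client $j$ is a single vertex $z_j$. Each server $g$ contains the following.

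- For every $(r-1)$-set $A\subseteq[m]$, there is a **block** $(g,A)$. It has $w$ fixed vertices and $\Lambda$ further vertices, called its gates. There is an edge from each of its fixed vertices to each of its gates.
- For every $r$-set $R\subseteq[m]$, there is a **copy** $(g,R)$ of $D$. It has one vertex for each arc of $D$, and an edge from $e$ to $e'$ whenever the head of $e$ is the tail of $e'$.

Suppose that $j$ is the $i$th smallest member of $R$. In copy $(g,R)$, every arc leaving $s_i$ receives an edge from every gate of block $(g,R-j)$, and every arc entering $t_i$ has an edge to $z_j$. We call $i$ the **pair of $j$** in this copy.

We always take $\Lambda$ to be at least the number of vertices that are not gates of blocks. Note that $qr\le m\le2qr$. Each server has $B$ copies and $\binom m{r-1}=B/q$ blocks. A given $j$ belongs to at most $B/q$ of the sets $R$, and to at most $B/q^2$ of the sets $A$.

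*Lemma 5.1:* There is a home-driven replication with at most $B(c+w/q)$ pins and size at most $2B\Lambda/q$ per chip.

*Proof:* Let $\Gamma$ be a multicut of size $c$. Replicate nothing into the servers. Into client $j$, replicate the gates of every block $(g,A)$ with $j\in A$. From each copy $(g,R)$ with $j\in R$, also replicate the arcs outside $\Gamma$ whose heads can reach $t_i$ in $D-\Gamma$, where $i$ is the pair of $j$.

No replicated arc leaves $s_i$. Hence the blocks feeding replicated arcs have the form $(g,R-j')$ with $j'\ne j$, and their gates have been replicated. An arc that precedes $z_j$ or a replicated arc is either in $\Gamma$ or itself replicated. The inputs of client $j$ are therefore copies of arcs of $\Gamma$ and fixed vertices of its replicated blocks. Their number is at most

$$q\left(\frac Bq\,c+\frac B{q^2}\,w\right)=B(c+w/q).$$

Clients drive no nets. A server has no inputs and drives at most $Bc+(B/q)w$ nets. Every chip holds at most $B\Lambda/q$ gates of blocks and at most $\Lambda\le B\Lambda/q$ other vertices. □

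*Definition 5.2:* In an arbitrary replication, let $U_j$ be the set on client $j$, and let $F_{g,R}$ be the set of cut nets in copy $(g,R)$. A client $j\in R$ with pair $i$ **bypasses** this copy if some $s_i$-$t_i$ path in it has no arc in $I(U_j)$.

*Lemma 5.2:* Every replication has the following properties.

(a) The set $F_{g,R}$, together with a minimum cut for the pair of each bypassing client, is a multicut of $D$.

(b) If $j$ bypasses $(g,R)$, then every gate of block $(g,R-j)$ lies in $U_j\cup I(U_j)$. If one of these gates lies in $U_j$, then all $w$ fixed vertices of the block lie in $I(U_j)$.

*Proof:* Part (a) follows from the definition. For (b), follow the unblocked path backward from $z_j$. Each arc has a successor in $U_j$ and is not an input, so it lies in $U_j$. The first arc of the path is a successor of every gate of the block. The last assertion holds because the fixed vertices of a server cannot lie in $U_j$. □

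*Proof of Theorem 3.1, part 2:* Put

$$r=\lceil8\alpha\rceil,\qquad q=\lceil32\gamma\rceil,\qquad w=qc,\qquad P=2Bc,\qquad L=2B\Lambda/q,$$

with $\Lambda\ge2\alpha P$. The number of components is $m+q\le(r+1)(q+1)\le340\alpha\gamma$. Add isolated vertices as components to bring this number to $k$. Since $r$ and $q$ are constants, the instance has polynomial size. It is feasible by Lemma 5.1. Consider the output of an $(\alpha,\beta)$-algorithm.

A client has at most $\alpha P\le\Lambda/2$ inputs. By Lemma 5.2(b), each bypass therefore costs it at least $\Lambda/2$ gates and $w$ pins. Different copies bypassed by the same client involve different blocks. The number of copies that one client bypasses is thus at most

$$\min\left(\frac{\alpha P}{w},\frac{2\beta L}{\Lambda}\right)\le\frac{4\gamma B}{q}\le\frac B8.$$

There are $qB$ copies and $m\le2qr$ clients. On average, a copy is therefore bypassed by at most $r/4$ clients.

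Since the replication is home-driven, each server contains at most $\alpha P$ cut nets. The average of $|F_{g,R}|$ is thus at most $2\alpha c\le rc/4$.

By Lemma 5.2(a), some copy yields a multicut of size at most $rc/2\le(r-1)c$. We can find it by examining all copies. By Theorem 2.1, this implies $\mathcal P=\mathcal{NP}$. □

## VI. The Total Number of Pins

The total pin count is the sum of two terms, and without size limits each can be minimized exactly. Min-cut replication minimizes the number of input pins [1], [2]. The minimum number of cut nets is $\sum_ib_i$, in the notation of Corollary 4.1. Indeed, the sets $I(W_i^*)$ in the proof of Lemma 3.1 are disjoint sets of cut nets, and the replication $U_j=\bigcap_{i\ne j}W_i$ attains the bound.

There are never more cut nets than input pins, so min-cut replication approximates the total within a factor 2. This ratio cannot be improved.

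*Theorem 6.1:* Assume the UGC. For every $0<\epsilon<1$ there is a $k$ for which, without size limits, it is $\mathcal{NP}$-hard to approximate the minimum total number of pins within a factor $2-\epsilon$. The same holds for the maximum number of pins on a chip. Both statements hold whether or not clones may drive cut nets.

*Proof:* Use Definition 5.1 with $r=\lceil6/\epsilon\rceil$, $q=4(r+1)$, $w=2c$, $\Lambda\ge w$ and $k=m+q$. Lemma 5.1 gives a home-driven replication with at most $P=Bc(1+2/q)$ pins per chip. We have

$$kP\le(q+1)(r+1)(1+2/q)Bc\le(r+2)c\cdot qB.$$

A $(2-\epsilon)$-approximation for either objective therefore has at most $(2-\epsilon)(r+2)c\cdot qB$ pins in total.

Charge the following pins to copy $(g,R)$:

- the output pin of every net in $F_{g,R}$;
- for each client $j\in R$ that does not bypass, its input pins for nets of the copy, of which there are at least $c_i$, where $i$ is the pair of $j$;
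- for each bypassing client $j$, its input pins for nets of block $(g,R-j)$, of which there are at least $w\ge2c_i$ by Lemma 5.2(b).

No pin is charged twice. The charge to a copy is at least the size of the multicut in Lemma 5.2(a) plus $\sum_ic_i$. The latter sum bounds the size of a second multicut, namely the union of the $r$ minimum cuts.

Some copy is charged at most $(2-\epsilon)(r+2)c$. The smaller of its two multicuts has size at most $(1-\epsilon/2)(r+2)c\le(r-1)c$, and Theorem 2.1 applies. □

## VII. Choosing the Partition is $\mathcal{NP}$-Hard to Approximate

Every mapping is a replication of some partition, as observed in [1, Proposition 9.1]. Given that partition, Theorem 4.2 matches the mapping within constant factors. We now show that such a partition cannot be found efficiently. This section does not use the UGC.

*Theorem 7.1:* Fix positive integers $\beta,\kappa$ and $0<\epsilon<1$. The following task is $\mathcal{NP}$-hard. Given $k$, $L$, and an $n$-vertex network that has a mapping into $k$ chips of size at most $L$ with no cut nets, find a mapping into $\kappa k$ chips, each of size at most $\beta L$ and with at most $n^{1-\epsilon}$ pins. This holds even if all degrees are bounded by an absolute constant.

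With no pins, the task is a form of bin packing in which items share parts [16]. We choose the shared parts so that even an oversized chip can imitate only a few of the intended chips. The counting argument uses sunflowers in the manner of Erdős and Rado [17].

### A. The Construction

Put $b=4\beta$ and $d=8b\kappa+2$. Let $\delta\le1/(16b)$ be a fixed power of $1/2$, and let $z=2\delta^{-d}$. Take a $d$-uniform hypergraph with vertex set $Y$ and minimum vertex cover size $\tau$. As before, we may assume that $\tau$ is known. Set

$$N=2^d\kappa|Y|(dz)^2+1,\qquad k=\tau N.$$

*Definition 7.1:* A **label** of $y\in Y$ is a pair $(y,a)$ with $a\in[N]$. A **task** over a hyperedge $e$ is a set consisting of one label of each vertex of $e$. Let $M$ be the total number of tasks.

Let $\Omega$ be a uniform sample space with one event $E_u$ for each label $u$, such that each event has probability $\delta$ and any $2d$ of the events are independent. There is such a space of polynomial size. Take the polynomials of degree less than $2d$ over a sufficiently large field of characteristic two, identify the labels with distinct field elements, and let $E_u$ state that the value at $u$ lies in a fixed subset of density $\delta$.

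For a task $T$, write $E_T=\bigcap_{u\in T}E_u$.

*Definition 7.2:* A **module** is a graph from Theorem 2.3 with every edge directed both ways. The network has a module of $\Lambda|\Omega|$ vertices for each task, and a module of $\sigma=M\Lambda|\Omega|$ vertices for each point $\omega\in\bigcup_TE_T$. Whenever $\omega\in E_T$, there are $\Lambda$ edges from the module of $\omega$ to the module of $T$. The edges between modules are chosen to have pairwise disjoint endpoints. No vertex is fixed.

The degrees are bounded, and $n\le(|\Omega|+1)\sigma$. Put $L=2\delta|\Omega|\sigma$ and $P=n^{1-\epsilon}$. Since $n$ is linear in $\Lambda$, we can choose a polynomially bounded $\Lambda$ with

$$\Lambda>(\kappa k+3)P/\eta.\tag{2}$$

*Lemma 7.1:* The network has a mapping into $k$ chips of size at most $L$ with no cut nets.

*Proof:* Take one chip for each label $u$ of each vertex in a minimum cover. Place on it the modules of all tasks containing $u$, and all point modules with $\omega\in E_u$. This set has no inputs, and its size is at most $\sigma+\delta|\Omega|\sigma\le L$. Every task contains one of the chosen labels, so every module is placed. □

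### B. Recovering a Vertex Cover

Fix a mapping into $\kappa k$ chips, each with size at most $\beta L$ and at most $P$ pins. Say that a chip **holds** a module if it contains all but at most $P/\eta$ of its vertices. By Theorem 2.3, a chip that does not hold a module contains at most $P/\eta$ of its vertices. Let $\Omega_j$ be the set of points whose modules chip $j$ holds.

*Lemma 7.2:* Every task is held by some chip. If chip $j$ holds task $T$, then $E_T\subseteq\Omega_j$. Moreover, $\Pr(\Omega_j)\le b\delta$.

*Proof:* By (2), a task module has more than $\kappa kP/\eta$ vertices, so some chip holds it.

Suppose that chip $j$ holds $T$, and let $\omega\in E_T$. Of the $\Lambda$ edges from $\omega$ to $T$, at least $\Lambda-P/\eta$ have their heads on the chip. At most $P$ of their tails are inputs. The chip therefore contains at least $\Lambda-P/\eta-P>P/\eta$ vertices of the module of $\omega$, and so holds it.

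Each point module held by the chip contributes at least $\sigma/2$ to its size. Hence $|\Omega_j|\le2\beta L/\sigma=b\delta|\Omega|$. □

*Definition 7.3:* Chip $j$ **owns** label $u$ if $\Pr(\Omega_j\mid E_u)\ge1/2$. A task is **exceptional** for chip $j$ if the chip holds it but owns none of its labels.

*Lemma 7.3:* A chip owns fewer than $4b$ labels. Over any one hyperedge, it has at most $(dz)^2N^{d-2}$ exceptional tasks.

*Proof:* If chip $j$ owned $4b$ labels, then inclusion-exclusion and pairwise independence would give

$$\Pr(\Omega_j)\ge4b\cdot\frac\delta2-\frac{(4b\delta)^2}{2}\ge\frac32\,b\delta,$$

contrary to Lemma 7.2.

We next claim that there are no $z$ exceptional tasks that all contain a set $S$ of at most one label and are otherwise pairwise disjoint. Suppose that there were. Condition on $E_u$ if $S=\{u\}$, and on nothing if $S$ is empty. The $z$ events $E_T$ are then pairwise independent, and each has probability at least $\delta^d$. The number of them that occur has mean at least 2 and variance at most its mean. By Chebyshev's inequality, at least one occurs with probability at least $1/2$.

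All these events are contained in $\Omega_j$. If $S$ is empty, this contradicts $\Pr(\Omega_j)\le b\delta$. If $S=\{u\}$, then the chip owns $u$, so the tasks are not exceptional. The claim follows.

Take a maximal family of pairwise disjoint exceptional tasks. By the claim, it uses fewer than $dz$ labels, and every exceptional task contains one of them. For each such label $u$, take a maximal family of exceptional tasks that contain $u$ and are otherwise disjoint. Every exceptional task containing $u$ also contains one of the fewer than $dz$ other labels of this family.

Thus there are at most $(dz)^2$ pairs of labels such that every exceptional task contains one of the pairs. A pair lies in at most $N^{d-2}$ tasks over a given hyperedge. □

*Proof of Theorem 7.1:* Call $y\in Y$ **heavy** if more than $N/2$ of its labels are owned by at least one chip. By Lemma 7.3, the number of heavy vertices is at most

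$$\frac{4b\cdot\kappa\tau N}{N/2}=(d-2)\tau.$$

Suppose that a hyperedge has no heavy vertex. At least $(N/2)^d$ tasks over it then have no owned label, and each of them is exceptional for a chip that holds it. But the number of exceptional tasks over this hyperedge, summed over all chips, is at most

$$\kappa\tau N(dz)^2N^{d-2}<(N/2)^d.$$

This is a contradiction, so the heavy vertices form a vertex cover. They can be computed from the mapping in polynomial time. Lemma 7.1 and Theorem 2.2 complete the proof. □

## VIII. Conclusion

We have studied replication under the per-chip constraints that motivated it. For a given partition and home-driven nets, the attainable tradeoff is $\alpha\min(\alpha,\beta)=\Theta(k)$ for $\beta\ge2$, assuming the UGC. Allowing clones to drive cut nets replaces this tradeoff by constant factors, at the cost of one additional core per chip. If the partition must also be chosen, no constant factors are attainable unless $\mathcal P=\mathcal{NP}$.

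These are worst-case results, and we have not evaluated the algorithms on benchmark designs. The following problems remain open.

1) Determine the best ratio for the maximum pin count when clones may drive cut nets and sizes are ignored. Under the UGC it lies between 2 and 3.
2) Determine whether the lower bounds hold for acyclic networks.
3) Determine how fast the inapproximability in Theorem 7.1 grows with $n$.
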